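# A Globally Convergent Secant Method of Nearly Optimal Order for Mathematical Programs with Nonlinear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a mathematical program with complementarity constraints (MPCC), with $n$ upper-level variables and $m$ complementarity pairs, can be solved from first derivatives. The data are assumed to have locally Lipschitz second derivatives. We propose a method with an outer iteration and a secant phase. Suppose that the outer iterates are bounded and that a linear independence condition holds at their accumulation points. Then either the method stays in the secant phase, or all accumulation points are S-stationary points at which a local error bound fails. The secant phase uses one gradient evaluation per iteration. It reaches an S-stationary point finitely, or converges to one Q-superlinearly with R-order at least the root $\tau_q>1$ of $t^q(t-1)=1$. Here $q=n+m$ in general, and $q=n-b$ if the limit satisfies MPCC-LICQ and has $b$ degenerate pairs. Local convergence needs only the error bound. For $q\ge2$, no deterministic first-order method can guarantee an R-order above $\tau_{q-1}$ on these classes of problems.

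**AMS subject classifications:** 90C30, 90C33, 90C53, 65K05

**Key words:** Complementarity constraints, S-stationary point, secant method, error bound, global convergence, order of convergence, lower bound.

## 1. Introduction

Optimization models that contain an equilibrium often take the form of a mathematical program with complementarity constraints (MPCC):

$$
\min\ f(x,y)\qquad \text{s.t.}\quad 0\le F(x,y)\perp y\ge 0, \tag{1.1}
$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$. The usual constraint qualifications of nonlinear programming do not hold for (1.1), so it has its own stationarity concepts [21] and its own algorithms.

Duan and Fan [6] smooth the constraints by the aggregation function and apply an SQP method with quasi-Newton matrices $B_k$. They obtain S-stationary accumulation points under a rank condition, boundedness of the iterates, uniform bounds on $B_k$ and $B_k^{-1}$, and lower-level nondegeneracy. Their main theorem gives Q-superlinear convergence under four more hypotheses: second-order sufficiency, convergence of $B_k$, a Dennis–Moré condition, and a smoothing parameter that is of smaller order than the step. The last three are conditions on the run, and no order of convergence is obtained.

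With second derivatives, much less is needed. Fast local convergence at degenerate points was proved by Fletcher et al. [9], Izmailov and Solodov [13] and Nurkanović [18]. Error bounds replace second-order conditions in the LP-Newton method [7] and in the MPCC method of Guo, Lin and Ye [11]. With first derivatives only, local superlinear convergence is known for piecewise SQP [14], stabilized SQP [8] and a secant version of the LP-Newton method [16]. Explicit rates are known for convex problems with linear equality constraints [15] and for strongly convex unconstrained problems [24]. At a nonsingular zero of $q$ equations in $q$ unknowns, the sequential secant method has the classical R-order $\tau_q$ if its points stay uniformly in general position [19]; see [4, 10] for safeguarded variants and [3] for finite-difference schemes. We know of no result that gives this order under an error bound alone, nor of a nearly matching lower bound for all deterministic first-order methods.

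This paper proves both for (1.1). The main results are the following.

1. If the outer iterates are bounded and satisfy a linear independence condition at their accumulation points, these points are S-stationary. Nondegeneracy is not assumed (Theorem 4.1).
2. The secant phase converges Q-superlinearly with R-order at least $\tau_{n+m}$ whenever it runs forever. The order is at least $\tau_n$ if MPCC-LICQ holds at the limit (Theorem 5.1). Nothing is assumed about the matrices.
3. Near an S-stationary pair that satisfies a local error bound, the secant phase cannot fail (Theorem 5.2). The solutions and multipliers may be nonisolated, and neither a constraint qualification nor strict complementarity is needed. Theorem 5.3 joins this to the global result.
4. For $q\ge 2$, no deterministic first-order method can guarantee an R-order above $\tau_{q-1}$, even for $f\in C^3$ and affine $F$ (Theorem 6.1). The asymptotic number of gradient evaluations of our method is therefore optimal within the factor $q/(q-1)$.

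These results have a price. We assume locally Lipschitz second derivatives, whereas [6] assumes continuous ones. The algorithm is also different. It uses neither smoothing nor the BFGS formula, and a secant iteration solves up to $2(n+m)+1$ linear programs.

Several tools are borrowed. Least-squares secant updates appear in [1, 23]. Accepting a step that is consistent with some matrix in a confidence region, finding it by finitely many convex programs, and measuring progress by a determinant are ideas from linear bandit theory [5]. The reduction to the active constraints follows [13], and the correction formula is that of [6]. The outer iteration uses exact penalization [22] and exchanges of one index, compare [2]; we claim no novelty for it. The lower bound uses a resisting oracle in the sense of [17].

Section 2 collects definitions and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence, and Section 6 proves the lower bound. No numerical experiments are reported.

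We write

$$
N=n+m,\qquad p=(x,y),\qquad z=(x,y,w),\qquad dz=(dp,dw).
$$

Gradients are columns, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2. Preliminaries

For a feasible point $p$ of (1.1), let

$$
\alpha(p)=\{i:F_i(p)=0<y_i\},\quad \beta(p)=\{i:F_i(p)=0=y_i\},\quad \gamma(p)=\{i:F_i(p)>0=y_i\}.
$$

The point is lower-level nondegenerate if $\beta(p)=\emptyset$.

**Definition 2.1.** A feasible point $p$ is *S-stationary* if there are $\eta,\pi\in R^m$ with

$$
\nabla f(p)-\nabla F(p)\eta-\begin{pmatrix}0\\ \pi\end{pmatrix}=0, \tag{2.1}
$$

where $\pi_i=0$ on $\alpha(p)$, $\eta_i=0$ on $\gamma(p)$, and $\eta_i,\pi_i\ge0$ on $\beta(p)$.

**Definition 2.2.** *MPCC-LICQ* holds at a feasible point $p$ if the gradients of $F_i$, $i\in\alpha(p)\cup\beta(p)$, and of $y_i$, $i\in\beta(p)\cup\gamma(p)$, are linearly independent.

A local minimizer that satisfies MPCC-LICQ is S-stationary [21].

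**Definition 2.3.** Let $p^k\to\bar p$ and $e_k=\|p^k-\bar p\|$. The convergence is *Q-superlinear* if $e_{k+1}=o(e_k)$. Its *R-order* is $\liminf_{k\to\infty}(\ln(1/e_k))^{1/k}$.

For an integer $q\ge0$, let $\tau_q>1$ be the root of

$$
t^q(t-1)=1. \tag{2.2}
$$

Thus $\tau_0=2$, $\tau_1\approx1.618$, $\tau_2\approx1.466$ and $\tau_3\approx1.380$. The numbers $\tau_q$ decrease, so $\tau_q^{\,q}=1/(\tau_q-1)$ increases. Consequently

$$
\frac{\ln\tau_{q-1}}{\ln\tau_q}\le\frac{q}{q-1},\qquad q\ge2. \tag{2.3}
$$

## 3. Reformulation of MPCC and algorithm

The following assumption is in force throughout.

**Assumption 3.1.** *The functions $f$ and $F$ are twice differentiable, with locally Lipschitz second derivatives.*

A *pattern* is a partition $(\mathcal J,\mathcal K,\mathcal B)$ of $\{1,\dots,m\}$. For a given pattern, let $h(p)$ be the vector with the $m+|\mathcal B|$ components

$$
F_i(p),\ i\in\mathcal J\cup\mathcal B,\qquad\qquad y_i,\ i\in\mathcal K\cup\mathcal B.
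$$

Let $\Lambda$ be the set of vectors $\lambda\in R^{m+|\mathcal B|}$ whose two components for each $i\in\mathcal B$ are nonnegative. Define

$$
\begin{aligned}
L(p,\lambda)&=f(p)-\lambda^Th(p),\\
r(p,\lambda)&=\max\{\|\nabla_pL(p,\lambda)\|_\infty,\ \|h(p)\|_\infty\},\\
\omega(p)&=\min\big(\{1\}\cup\{y_i:i\in\mathcal J\}\cup\{F_i(p):i\in\mathcal K\}\big),\\
\Sigma&=\{(p,\lambda):\lambda\in\Lambda,\ r(p,\lambda)=0\}.
\end{aligned}
$$

A point $p$ is S-stationary with $(\alpha(p),\gamma(p),\beta(p))=(\mathcal J,\mathcal K,\mathcal B)$ exactly when $\omega(p)>0$ and $(p,\lambda)\in\Sigma$ for some $\lambda$. We then call $(p,\lambda)$ an *S-stationary pair*, and this pattern *the pattern of $p$*. MPCC-LICQ at $p$ says that $\nabla h(p)$ has full column rank.

The secant phase looks for a point of $\Sigma$. It keeps an approximation $B_k$ of $\nabla^2_{pp}L$, which need not be symmetric, and a positive definite matrix $P_k$, which measures the uncertainty of $B_k$ in each direction. We write $r_k=r(p^k,\lambda^k)$.

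**Algorithm 3.1 (secant phase).**

**Step 0. Initialization.** A pattern, a point $p^0$ and $\lambda^0\in\Lambda$ are given. If $\omega(p^0)\le0$ or $r_0>1/4$, *fail*. Otherwise, if $r_0=0$, *stop*. Set

$$
\rho=r_0^{-1/8},\qquad \Delta_0=\rho r_0,\qquad P_0=\Delta_0^2I,\qquad k=0.
$$

Let $B_0$ be the forward difference Jacobian of $\nabla_pL(\cdot,\lambda^0)$ at $p^0$ with increment $\Delta_0$.

**Step 1. Main direction.** Put $\varepsilon_k=(k+1)\Delta_k^2$ and factor $P_k=R_k^TR_k$ with $R_k$ square. Find any $(dp^k,d\lambda^k)$ such that

$$
\|dp^k\|_\infty\le\Delta_k,\qquad \|d\lambda^k\|_\infty\le\Delta_k,\qquad \lambda^k+d\lambda^k\in\Lambda, \tag{3.1}
$$

$$
\|h(p^k)+\nabla h(p^k)^Tdp^k\|_\infty\le\rho\Delta_k^2, \tag{3.2}
$$

$$
\|\nabla_pL(p^k,\lambda^k+d\lambda^k)+B_kdp^k\|_\infty\le\rho\big(\|R_kdp^k\|_\infty+\varepsilon_k\big). \tag{3.3}
$$

If there is none, *fail*.

**Step 2. Correction.** Let $A_k$ be the pseudoinverse of $\nabla h(p^k)^T$. Starting from $\hat p=p^k+dp^k$, replace $\hat p$ twice by $\hat p-A_kh(\hat p)$. Let $\widetilde dp^k=\hat p-p^k-dp^k$. If

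$$
\|\widetilde dp^k\|_\infty>\min\{\Delta_k,\rho^2\varepsilon_k\},
$$

reset $\widetilde dp^k=0$. Set $s_k=dp^k+\widetilde dp^k$ and $p^{k+1}=p^k+s_k$.

**Step 3. Multiplier and test.** Let $\lambda^{k+1}$ minimize $\|\nabla_pL(p^{k+1},\lambda)\|_\infty$ over all $\lambda\in\Lambda$ with $\|\lambda-\lambda^k\|_\infty\le2\Delta_k$. Set $\Delta_{k+1}=\rho r_{k+1}$. If $\Delta_{k+1}>\Delta_k/2$ or $\omega(p^{k+1})<\omega(p^0)/2$, *fail*. Otherwise, if $r_{k+1}=0$, *stop*.

**Step 4. Update.** With $g_k=\nabla_pL(p^{k+1},\lambda^{k+1})-\nabla_pL(p^k,\lambda^{k+1})$, set

$$
B_{k+1}=B_k+\frac{(g_k-B_ks_k)s_k^TP_k}{\varepsilon_k^2+s_k^TP_ks_k},\qquad
P_{k+1}=P_k-\frac{P_ks_ks_k^TP_k}{\varepsilon_k^2+s_k^TP_ks_k}. \tag{3.4}
$$

Increase $k$ by one and return to Step 1.

The norm $\|R_kdp\|_\infty$ is the largest of $2N$ linear functions of $dp$. So (3.1)–(3.3) describe a union of $2N$ polyhedra, and Step 1 needs at most $2N$ linear programs. Step 3 is one more linear program. After Step 0, each iteration evaluates $(\nabla f,\nabla F)$ at one new point and $F$ at no more than three. If the algorithm stops, it does so at an S-stationary pair.

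The right side of (3.3) is large in directions where $B_k$ is uncertain. A step may therefore leave a large residual, but only in a direction where the update (3.4) gains much information.

For the outer iteration, put $H(z)=F(x,y)-w$. For $J\subseteq\{1,\dots,m\}$, let

$$
D_J=\{z:\ w_i=0\le y_i\ (i\in J),\quad y_i=0\le w_i\ (i\notin J)\}.
$$

Problem (1.1) is the minimization of $f$ subject to $H(z)=0$ and $z\in\bigcup_JD_J$. We regard $f$ as a function of $z$ when convenient, and use the merit function

$$
\theta(z,\nu)=\nu f(z)+\|H(z)\|_1 .
$$

**Algorithm 3.2 (main algorithm).**

**Step 0. Initialization.** Choose $J_0$ and $z^0\in D_{J_0}$. Set $\nu_0=\sigma_0=1$ and $j=0$.

**Step 1. Calls of the secant phase.** Order the indices $i$ so that $\max\{y_i^j,w_i^j\}$ is nondecreasing. For $b=0,\dots,m$, do the following.

- Let $\mathcal B$ consist of the first $b$ indices, let $\mathcal J=\{i\notin\mathcal B:y_i^j>w_i^j\}$, and let $\mathcal K$ contain the rest.
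- Run Algorithm 3.1 from $p^0=(x^j,y^j)$ and a minimizer $\lambda^0$ of $\|\nabla_pL(p^0,\cdot)\|_\infty$ over $\Lambda$.

A call that does not fail is the *final phase* of the method. If all calls fail, go to Step 2.

**Step 2. Outer direction.** For each of the $m+1$ sets $J$ that differ from $J_j$ in at most one index, solve the convex problem

$$
\min_{z^j+dz\in D_J}\ \nu_j\nabla f(z^j)^Tdz+\|H(z^j)+\nabla H(z^j)^Tdz\|_1-\|H(z^j)\|_1+\sigma_j\|dz\|^2. \tag{3.5}
$$

Let $\psi_j$ be the least optimal value, attained by $J'$ and $dz^j$.

**Step 3. Update.** Apply the first case that fits, and leave the other quantities unchanged.

- (a) If $|\psi_j|<\nu_j\|H(z^j)\|_1$, halve $\nu_j$.
- (b) If $\theta(z^j+dz^j,\nu_j)>\theta(z^j,\nu_j)+\psi_j$, double $\sigma_j$.
- (c) Otherwise set $z^{j+1}=z^j+dz^j$ and $J_{j+1}=J'$.

Increase $j$ by one and return to Step 1.

Since $dz=0$ is feasible in (3.5) for $J=J_j$, we always have $\psi_j\le0$.

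## 4. Global convergence of algorithm

In this section we suppose that all calls of Algorithm 3.1 fail, so that $\{z^j\}$ is infinite. We need two assumptions.

**Assumption 4.1.** *The outer iterates $z^j$ are bounded.*

**Assumption 4.2.** *At each accumulation point $z^*$ of $\{z^j\}$, the partial derivatives of $H$ with respect to $x$ and to those $y_i,w_i$ that are positive at $z^*$ span $R^m$.*

At a feasible point, Assumption 4.2 is MPCC-LICQ. At a nondegenerate feasible point, it is the rank condition of [6] with smoothing parameter zero. We impose it also at infeasible accumulation points, in order to exclude them.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, the parameters $\sigma_j$ and $\nu_j$ are eventually constant. Moreover, $\psi_j\to0$ and $H(z^j)\to0$.*

*Proof.* From $\psi_j\le0$, $\nu_j\le1$ and $\sigma_j\ge1$ we get

$$
\|dz^j\|^2\le\|\nabla f(z^j)\|\,\|dz^j\|+\|H(z^j)\|_1 .
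$$

So $\{dz^j\}$ is bounded, and Taylor's formula gives a constant $C$ with

$$
\theta(z^j+dz^j,\nu_j)\le\theta(z^j,\nu_j)+\psi_j+(C-\sigma_j)\|dz^j\|^2 .
$$

Hence case (b) occurs finitely often, and $\sigma_j$ is eventually a constant $\sigma$.

Suppose that case (a) occurs infinitely often. Then $\nu_j\to0$, and a subsequence of these iterates converges to some $z^*$. For large $j$ in the subsequence, Assumption 4.2 provides $v^j$ with

$$
H(z^j)+\nabla H(z^j)^Tv^j=0,\qquad \|v^j\|\le C\|H(z^j)\|_1,
$$

whose nonzero entries belong to $x$ or to components of $(y,w)$ that are positive at $z^*$. For a small fixed $t>0$ we thus have $z^j+tv^j\in D_{J_j}$. Inserting $tv^j$ in (3.5), and reducing $t$ if necessary, we obtain for large $j$

$$
\psi_j\le-t\|H(z^j)\|_1\big(1-C\nu_j\|\nabla f(z^j)\|-\sigma tC^2\|H(z^j)\|_1\big)\le-\tfrac t2\|H(z^j)\|_1 .
$$

This contradicts the test in (a) once $\nu_j<t/2$.

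So eventually $\nu_j=\nu$ and only case (c) occurs. The bounded sequence $\theta(z^j,\nu)$ then decreases by at least $|\psi_j|$ at each step. Hence $\psi_j\to0$, and $\nu\|H(z^j)\|_1\le|\psi_j|\to0$. □

**Theorem 4.1.** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold and that $\{z^j\}$ is infinite. Then each accumulation point has the form $z^*=(p^*,F(p^*))$, where $p^*$ is an S-stationary point of (1.1) satisfying MPCC-LICQ.*

*Proof.* Take a subsequence converging to $z^*$ along which $J_j$ is a fixed set $J_*$. Then $z^*\in D_{J_*}$, and $H(z^*)=0$ by Lemma 4.1. So $p^*$ is feasible and satisfies MPCC-LICQ.

Let $J$ differ from $J_*$ in at most one index, with $z^*\in D_J$. For $u\in D_J$, insert $dz=u-z^j$ in (3.5) and pass to the limit. Since $\psi_j\to0$,

$$
\nu\nabla f(z^*)^T(u-z^*)+\|\nabla H(z^*)^T(u-z^*)\|_1+\sigma\|u-z^*\|^2\ge0 .
$$

Thus $u=z^*$ minimizes this convex function on $D_J$. Its optimality conditions give $\eta,\pi$ that satisfy (2.1) at $p^*$, with

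$$
0\le\pi_i\perp y_i^*\quad(i\in J),\qquad 0\le\eta_i\perp F_i(p^*)\quad(i\notin J).
$$

In particular, $\pi_i=0$ on $\alpha(p^*)$ and $\eta_i=0$ on $\gamma(p^*)$. By MPCC-LICQ, $(\eta,\pi)$ does not depend on $J$. If $i\in\beta(p^*)$, we may use both $J_*$ and the set obtained by exchanging $i$. This gives $\eta_i\ge0$ and $\pi_i\ge0$. □

## 5. Superlinear convergence

We first determine the rate of any run of Algorithm 3.1 that goes on forever. We then show that an error bound prevents failure.

Consider a run that has reached iteration $k$. We have $\rho\ge1$, $\Delta_0\le1/2$, and $\Delta_{i+1}\le\Delta_i/2$ for $i<k$. Iteration $i$ changes $(p,\lambda)$ by at most $2\Delta_i$ in the maximum norm. Therefore

$$
\|(p^l,\lambda^l)-(p^i,\lambda^i)\|_\infty\le4\Delta_i\qquad(i\le l) \tag{5.1}
$$

for all iterates computed so far. In the next two lemmas, $C$ denotes constants that depend only on the problem and on a bound for $\|(p^0,\lambda^0)\|$. They do not depend on $k$ or $\rho$.

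**Lemma 5.1.** *Let $W_k=\nabla^2_{pp}L(p^k,\lambda^k)$. Then*

$$
\|(B_k-W_k)v\|\le C\|R_kv\|\qquad\text{for all }v\in R^N. \tag{5.2}
$$

*Proof.* Let $M_k=P_k^{-1}$. The Sherman–Morrison formula and induction on (3.4) give

$$
M_k=\frac{I}{\Delta_0^2}+\sum_{i<k}\frac{s_is_i^T}{\varepsilon_i^2},\qquad
B_kM_k=\frac{B_0}{\Delta_0^2}+\sum_{i<k}\frac{g_is_i^T}{\varepsilon_i^2}. \tag{5.3}
$$

Introduce the block matrices

$$
X=\Big[\frac I{\Delta_0},\ \frac{s_0}{\varepsilon_0},\dots,\frac{s_{k-1}}{\varepsilon_{k-1}}\Big],\qquad
E=\Big[\frac{B_0-W_k}{\Delta_0},\ \frac{g_0-W_ks_0}{\varepsilon_0},\dots,\frac{g_{k-1}-W_ks_{k-1}}{\varepsilon_{k-1}}\Big].
$$

Then $M_k=XX^T$ and $(B_k-W_k)M_k=EX^T$. Hence

$$
\|(B_k-W_k)v\|=\|EX^TP_kv\|\le\|E\|\,(v^TP_kv)^{1/2}=\|E\|\,\|R_kv\| .
$$

By (5.1) and Assumption 3.1, we have $\|B_0-W_k\|\le C\Delta_0$ and $\|g_i-W_ks_i\|\le C\Delta_i^2$. Since $\varepsilon_i=(i+1)\Delta_i^2$, it follows that $\|E\|^2\le C\big(1+\sum_i(i+1)^{-2}\big)$. □

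**Lemma 5.2.** *Suppose that Step 1 of iteration $k$ finds a direction. Put*

$$
a_k=\|R_ks_k\|,\qquad \hat\lambda^{k+1}=\lambda^k+d\lambda^k,\qquad \hat r_{k+1}=r(p^{k+1},\hat\lambda^{k+1}).
$$

*Then*

$$
\Delta_{k+1}\le\rho\,\hat r_{k+1}\le C\rho^4(a_k+\varepsilon_k), \tag{5.4}
$$

*and $\Delta_{k+1}\le Cr_0^{3/8}\Delta_k$.*

*Proof.* The first inequality holds because $\hat\lambda^{k+1}$ is admissible in Step 3. Taylor's formula shows that the two vectors

$$
h(p^{k+1})-h(p^k)-\nabla h(p^k)^Tdp^k,\qquad
\nabla_pL(p^{k+1},\hat\lambda^{k+1})-\nabla_pL(p^k,\hat\lambda^{k+1})-W_kdp^k
$$

have norm at most $C(\Delta_k^2+\|\widetilde dp^k\|)\le C\rho^2\varepsilon_k$. Together with (3.2), (3.3) and (5.2), this gives

$$
\hat r_{k+1}\le C\rho\|R_kdp^k\|+C\rho^2\varepsilon_k .
$$

Since $\|R_k\|\le\Delta_0\le1$, we have $\|R_kdp^k\|\le a_k+C\rho^2\varepsilon_k$. This proves (5.4).

Finally, $a_k\le C\Delta_0\Delta_k$ and $\varepsilon_k\le(k+1)2^{-k}\Delta_0\Delta_k\le\Delta_0\Delta_k$. The last assertion follows from $\rho^4\Delta_0=r_0^{3/8}$. □

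The next theorem needs no regularity of the limit point.

**Theorem 5.1.** *Suppose that Assumption 3.1 holds and that a run of Algorithm 3.1 neither fails nor stops. Then $(p^k,\lambda^k)$ converges to an S-stationary pair $(\bar p,\bar\lambda)$, and the following hold.*

*(i) Both $\{p^k\}$ and $\{(p^k,\lambda^k)\}$ converge Q-superlinearly.*

*(ii) There are $K,c>0$ such that*

$$
\|p^k-\bar p\|+\|\lambda^k-\bar\lambda\|\le K\exp(-c\,\tau_q^{\,k})\qquad\text{for all }k, \tag{5.5}
$$

*where $q=n+m$. If MPCC-LICQ holds at $\bar p$, then (5.5) holds with $q=n-|\beta(\bar p)|$.*

*Proof.* Here $K$ denotes constants that may depend on the run, but not on $k$. By (5.1), the iterates converge, and

$$
\|(p^k,\lambda^k)-(\bar p,\bar\lambda)\|_\infty\le4\Delta_k=4\rho r_k . \tag{5.6}
$$

The limit lies in $\Sigma$, and $\omega(\bar p)\ge\omega(p^0)/2>0$. So it is an S-stationary pair with $\beta(\bar p)=\mathcal B$.

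(i) The matrices $P_k$ are positive definite and decreasing, so $\|P_k-P_{k+1}\|\to0$. Formula (3.4) gives $s_k^TP_{k+1}s_k\le\varepsilon_k^2$. Thus

$$
a_k^2\le\|P_k-P_{k+1}\|\,\|s_k\|^2+\varepsilon_k^2=o(\Delta_k^2).
$$

By (5.4), $\hat r_{k+1}=o(\Delta_k)$ and $r_{k+1}=o(r_k)$. In view of (5.6), both claims follow once we show that $r_{k+1}\le K\|p^{k+1}-\bar p\|$ for large $k$.

Let $t=4\Delta_{k+1}/\Delta_k$, which is at most $1$ for large $k$. Put $\lambda'=(1-t)\bar\lambda+t\hat\lambda^{k+1}\in\Lambda$. Then

$$
\|\lambda'-\lambda^k\|_\infty\le(1-t)(2\Delta_k+4\Delta_{k+1})+t\Delta_k\le2\Delta_k ,
$$

so $\lambda'$ is admissible in Step 3. Since $r$ is convex in $\lambda$ and $r(\bar p,\bar\lambda)=0$,

$$
r_{k+1}\le r(p^{k+1},\bar\lambda)+t\,\hat r_{k+1}\le K\|p^{k+1}-\bar p\|+4\rho\,\frac{\hat r_{k+1}}{\Delta_k}\,r_{k+1}.
$$

The last term is $o(r_{k+1})$, which proves (i).

(ii) Define

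$$
\delta_0=\Delta_0,\qquad \delta_{k+1}=\max\{\Delta_{k+1},\delta_k^2\}.
$$

Then $\Delta_k\le\delta_k$ and $\delta_{k+1}\le\delta_k/2$. We first find a subspace $V\subseteq R^N$ of dimension $q$ such that

$$
\operatorname{dist}(s_k,V)\le K\delta_k^2\qquad\text{for all }k. \tag{5.7}
$$

For $q=N$, take $V=R^N$. Under MPCC-LICQ, take $V=\ker\nabla h(\bar p)^T$, which has dimension $n-|\mathcal B|$. For large $k$ the matrices $A_k$ are then bounded, and $\nabla h(p^k)^TA_k=I$. By (3.2), $h(p^k+dp^k)=O(\Delta_k^2)$. Each replacement in Step 2 moves $\hat p$ by $O(\|h(\hat p)\|)$ and multiplies $\|h(\hat p)\|$ by $O(\Delta_k)$. The total correction is $O(\Delta_k^2)$, so it is accepted for large $k$, and $h(p^{k+1})=O(\Delta_k^4)$. Hence

$$
\nabla h(\bar p)^Ts_k=h(p^{k+1})-h(p^k)+O(\Delta_k^2)=O(\Delta_{k-1}^4+\Delta_k^2)=O(\delta_k^2).
$$

This gives (5.7), after enlarging $K$ to cover finitely many $k$.

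Now put

$$
\tilde\varepsilon_k=(k+1)\delta_k^2,\qquad
\widetilde M_k=\frac I{\delta_0^2}+\sum_{i<k}\frac{s_is_i^T}{\tilde\varepsilon_i^2},\qquad
\tilde a_k^2=s_k^T\widetilde M_k^{-1}s_k .
$$

By (5.3), $\widetilde M_k\preceq M_k$, so $a_k\le\tilde a_k$. Inequality (5.4) and the formula for the determinant of a rank-one update yield

$$
\delta_{k+1}\le K(\tilde a_k^2+\tilde\varepsilon_k^2)^{1/2}
=K(k+1)\,\delta_k^2\left(\frac{\det\widetilde M_{k+1}}{\det\widetilde M_k}\right)^{1/2}.
$$

Multiplying the first $k$ of these inequalities, we obtain

$$
\delta_k\le K^k\,k!\,(\det\widetilde M_k)^{1/2}\prod_{i=0}^{k-1}\delta_i\qquad(k\ge1). \tag{5.8}
$$

Let $k>q$, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\widetilde M_k$. For $1\le l\le q$, the matrix $\widetilde M_k-\widetilde M_{k-l+1}$ has rank at most $l-1$. Therefore

$$
\mu_l\le\|\widetilde M_{k-l+1}\|\le K\sum_{i\le k-l}\delta_i^{-2}\le K\delta_{k-l}^{-2}.
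$$

For a unit vector $v\perp V$, (5.7) gives $v^T\widetilde M_kv\le\delta_0^{-2}+K\sum_i(i+1)^{-2}$. By the Courant–Fischer theorem, $\mu_l\le K$ for $l>q$. So the determinant in (5.8) cancels only the last $q$ factors of the product, and

$$
\delta_k\le K^k\,k!\prod_{i=0}^{k-q-1}\delta_i . \tag{5.9}
$$

Set $u_k=\ln(1/\delta_k)-k\ln2$, which is positive. Taking logarithms in (5.9), we find $k_0>q$ such that, for $k\ge k_0$,

$$
u_k\ge\sum_{i=0}^{k-q-1}u_i+\frac{\ln2}{2}(k-q)(k-q-1)-O(k\ln k)\ge1+\sum_{i=0}^{k-q-1}u_i .
$$

Write $\tau=\tau_q$. Choose $0<c\le\tau^{-q}$ so that $u_i\ge c\tau^i$ for $i<k_0$. By induction and (2.2),

$$
u_k\ge1+c\,\frac{\tau^{k-q}-1}{\tau-1}=1+c\tau^k-c\tau^q\ge c\tau^k\qquad(k\ge k_0).
$$

Thus $\Delta_k\le\delta_k\le\exp(-c\tau^k)$, and (5.6) gives (5.5). □

We now state the condition that takes the place of second-order sufficiency.

**Definition 5.1.** Let $(p^*,\lambda^*)$ be an S-stationary pair, and use the pattern of $p^*$. The *error bound* holds at this pair if there is $\kappa>0$ such that

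$$
\operatorname{dist}\big((p,\lambda),\Sigma\big)\le\kappa\,r(p,\lambda) \tag{5.10}
$$

for all $(p,\lambda)$ near $(p^*,\lambda^*)$ with $\lambda\in\Lambda$.

The following criteria rest on standard arguments.

**Proposition 5.1.** *The error bound holds at an S-stationary pair $(p^*,\lambda^*)$ in each of the following cases.*

*(a) $v^T\nabla^2_{pp}L(p^*,\lambda^*)v>0$ for all $v\ne0$ with $\nabla h(p^*)^Tv=0$.*

*(b) $f$ is quadratic and $F$ is affine.*

*(c) The point $p^*$ is a local minimizer of (1.1) satisfying MPCC-LICQ, and there is $a>0$ such that*

$$
f(p)\ge f(p^*)+a\operatorname{dist}(p,\mathcal M)^2
$$

*for all $p$ near $p^*$ with $h(p)=0$. Here $\mathcal M=\{p:h(p)=0,\ f(p)=f(p^*)\}$.*

*Proof.* We use Hoffman's lemma [12]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. In case (b), $\Sigma$ is a polyhedron, and the lemma gives (5.10) directly.

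(a) Write $W=\nabla^2_{pp}L(p^*,\lambda^*)$. We claim that $\|p-p^*\|\le Cr(p,\lambda)$ near $(p^*,\lambda^*)$. If not, there is a sequence converging to this pair with $r(p^l,\lambda^l)=o(\|p^l-p^*\|)$ and $(p^l-p^*)/\|p^l-p^*\|\to v$. Expanding $h$ gives $\nabla h(p^*)^Tv=0$. Moreover,

$$
\nabla_pL(p^l,\lambda^l)=W(p^l-p^*)-\nabla h(p^*)(\lambda^l-\lambda^*)+o(\|p^l-p^*\|).
$$

Multiplying by $v^T/\|p^l-p^*\|$ and passing to the limit gives $v^TWv=0$, a contradiction.

The claim implies $\|\nabla_pL(p^*,\lambda)\|\le Cr(p,\lambda)$. Hoffman's lemma, applied to $\{\lambda'\in\Lambda:\nabla_pL(p^*,\lambda')=0\}$, completes the proof.

(c) We use [20, Proposition 2.8]. It states that if a $C^2$ function grows quadratically, near a local minimizer, with the distance to the set of local minimizers of the same value, then this distance is locally bounded by a multiple of the norm of the gradient.

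Let $(p,\lambda)$ be near $(p^*,\lambda^*)$ and put $r=r(p,\lambda)$. By MPCC-LICQ, there is $p'$ with $h(p')=0$ and $\|p'-p\|\le Cr$. Then $\|\nabla_pL(p',\lambda)\|\le Cr$. This bounds the gradient of $f$ at $p'$ in a $C^2$ chart of the manifold $\{h=0\}$. The quoted result gives $\bar p\in\mathcal M$ with $\|\bar p-p\|\le Cr$.

The point $\bar p$ is a local minimizer of (1.1), satisfies MPCC-LICQ, and has the same pattern as $p^*$. So $(\bar p,\bar\lambda)\in\Sigma$ for some $\bar\lambda$, and $\|\lambda-\bar\lambda\|\le C\|\nabla_pL(\bar p,\lambda)\|\le Cr$. □

Cases (a) and (b) involve no constraint qualification. When $\beta(p^*)=\emptyset$, case (a) is the second-order condition of [6], written without the slack variable. As an example of case (c), take

$$
f=(x_1^2+x_2^2-1)^2+x_3^2+y^2,\qquad F=x_3+y^2 .
$$

The minimizers form a circle, all of them are degenerate, and their multipliers vanish.

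**Theorem 5.2.** *Suppose that Assumption 3.1 holds and that the error bound holds at an S-stationary pair $(p^*,\lambda^*)$. Let Algorithm 3.1 be run with the pattern of $p^*$. If $(p^0,\lambda^0)$ is close enough to $(p^*,\lambda^*)$ and $\lambda^0\in\Lambda$, the run does not fail. It therefore stops at an S-stationary pair or has the properties stated in Theorem 5.1.*

*Proof.* We may assume $r_0>0$. As $(p^0,\lambda^0)\to(p^*,\lambda^*)$, we have $r_0\to0$, $\rho\to\infty$ and $\Delta_0\to0$, while the constants in Lemmas 5.1 and 5.2 stay fixed. By (5.1), all iterates remain in a neighborhood where (5.10) holds, and the tests on $\omega$ are passed.

Suppose that iteration $k$ is reached. Let $(p',\lambda')$ be a point of $\Sigma$ nearest to $(p^k,\lambda^k)$, and put $dp=p'-p^k$ and $d\lambda=\lambda'-\lambda^k$. If $\rho\ge\kappa$, then (5.10) gives (3.1). Expanding the equations $h(p')=0$ and $\nabla_pL(p',\lambda')=0$ around $p^k$, and using (5.2), we get

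$$
\|h(p^k)+\nabla h(p^k)^Tdp\|\le C\Delta_k^2,\qquad
\|\nabla_pL(p^k,\lambda')+B_kdp\|\le C\big(\|R_kdp\|_\infty+\varepsilon_k\big).
$$

So (3.2) and (3.3) hold if $\rho\ge C$, and Step 1 finds a direction. Whichever direction it selects, Lemma 5.2 gives $\Delta_{k+1}\le Cr_0^{3/8}\Delta_k\le\Delta_k/2$ for small $r_0$. None of these requirements depends on $k$, so the result follows by induction. □

We can now state the main convergence theorem.

**Theorem 5.3.** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold. Then exactly one of the following occurs in Algorithm 3.2.*

*(i) The final phase begins after finitely many outer iterations. It stops at an S-stationary point or converges to one, $\bar p$. In the latter case*

$$
\|p^{k+1}-\bar p\|=o(\|p^k-\bar p\|),
$$

*and the R-order is at least $\tau_{n+m}$. If MPCC-LICQ holds at $\bar p$, the R-order is at least $\tau_{n-|\beta(\bar p)|}\ge\tau_n$.*

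*(ii) The outer sequence is infinite, all its accumulation points are S-stationary, and the error bound holds at none of them.*

*Proof.* If some call does not fail, Theorem 5.1 gives (i). Otherwise $\{z^j\}$ is infinite. Let a subsequence converge to $z^*$. By Theorem 4.1, $z^*=(p^*,F(p^*))$, where $p^*$ is S-stationary and satisfies MPCC-LICQ. Let $\lambda^*$ be its unique multiplier.

For large $j$ in the subsequence, the indices of $\beta(p^*)$ come first in the ordering of Step 1. So the pattern of $p^*$ is among those tried. For this pattern, the starting multiplier $\lambda^0$ satisfies

$$
\|\nabla_pL(p^0,\lambda^0)\|_\infty\le\|\nabla_pL(p^0,\lambda^*)\|_\infty\to0 .
$$

By MPCC-LICQ, $\lambda^0\to\lambda^*$ along the subsequence. If the error bound held at $(p^*,\lambda^*)$, Theorem 5.2 would show that one of these calls does not fail. Hence (ii) holds. □

**Remark 5.1.** The last argument uses only that the outer sequence accumulates at $(p^*,F(p^*))$, with $p^*$ an S-stationary point satisfying MPCC-LICQ and the error bound. Step 1 of Algorithm 3.2 can therefore be attached to any method that produces such a point, including the smoothing SQP method of [6]. The conclusions in (i) then hold without convergence of its matrices, without the Dennis–Moré condition, and without any relation between its smoothing parameter and its steps.

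## 6. A lower bound on the order of convergence

In this section, a *deterministic first-order method* evaluates the objective and its gradient at a sequence of points, each of which is a function of the earlier answers. It may know the constraints completely, and its memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last point.

We begin with unconstrained problems. The idea is that any $q$ consecutive evaluation points lie in a hyperplane. The minimizer can be moved off that hyperplane without changing any earlier answer.

**Lemma 6.1.** *Let $q\ge2$. Consider a deterministic first-order method on $R^q$, with evaluation points $u_0,u_1,\dots$, and let $v_0\ne u_0$. There is $g\in C^3(R^q)$ with $\|\nabla^2g-I\|\le1/10$ everywhere, whose minimizer $v^*$ satisfies $\|v^*-v_0\|\le1$, and such that the method applied to $g$ gives*

$$
\|u_k-v^*\|\ge\exp(-K\tau_{q-1}^{\,k})\qquad\text{for some }K\text{ and all }k .
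$$

*Proof.* Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the open unit ball. For a small constant $\zeta\in(0,2/5]$, to be fixed below, define

$$
t_0=\min\{1,\tfrac12\|u_0-v_0\|\},\qquad T_k=t_{\max\{0,k-q+1\}},\qquad
\xi_k=\zeta2^{-k}T_k,\qquad t_{k+1}=\tfrac14\xi_kt_k .
$$

Then $t_{k+1}\le t_k/10$ and $t_k\le T_k\le1$.

We construct functions $g_k$ with minimizers $v_k$, starting from $g_0(u)=\frac12\|u-v_0\|^2$. The evaluation at $u_k$ is answered with $g_k$. Let $E_k$ be the affine hull of the points $u_i$ with $\max\{0,k-q+2\}\le i\le k$, so that $\dim E_k\le q-2$. We maintain three properties:

1. $\operatorname{dist}(v_k,E_k)\ge2t_k$;
2. $\|v_{k+1}-v_k\|\le t_k/2$;
3. $g_{k+1}$ and $g_k$ have the same values and gradients at $u_0,\dots,u_k$.

Property 1 holds for $k=0$. Properties 1 and 2 imply

$$
\|v_k-u_i\|\ge t_i\qquad(i\le k). \tag{6.1}
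$$

Suppose that $g_k$ has been constructed. The answers so far determine $u_{k+1}$. There is a hyperplane containing $E_k$ and $u_{k+1}$, and hence $E_{k+1}$. Write it as $\{u:b(u)=0\}$, where $b$ is affine, $e=\nabla b$ is a unit vector, and $b(v_k)\ge0$. If $b(v_k)\ge2t_{k+1}$, put $g_{k+1}=g_k$; all three properties then hold.

Suppose instead that $b(v_k)<2t_{k+1}$. By property 1, there is an affine function $a$ that vanishes on $E_k$, with $a(v_k)=t_k$ and $\|\nabla a\|\le1/2$. Set

$$
g_{k+1}(u)=g_k(u)-\xi_k\,\chi\Big(\frac{u-v_k}{T_k}\Big)\,a(u)\,b(u).
$$

The added term and its gradient vanish on $E_k$, because both $a$ and $b$ vanish there. The remaining earlier points have $i\le k-q+1$. By (6.1), they lie outside the support of the added term. So property 3 holds.

On that support, $|a|\le2T_k$ and $|b|\le2T_k$. The derivatives of order $l\le3$ of the added term are therefore bounded by

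$$
C_0\,\xi_kT_k^{2-l}\le C_0\,\zeta2^{-k}, \tag{6.2}
$$

where $C_0$ depends only on $\chi$. Fix $\zeta$ so that $2C_0\zeta\le1/10$. Then all Hessians $\nabla^2g_k$ are within $1/10$ of $I$.

Since $\nabla g_k(v_k)=0$, we have

$$
\nabla g_{k+1}(v_k)=-\xi_kt_k(e+e'),\qquad e'=\frac{b(v_k)}{t_k}\nabla a,\qquad \|e'\|\le\frac18 .
$$

Let $G$ be the mean of $\nabla^2g_{k+1}$ on the segment from $v_k$ to $v_{k+1}$. Then $\|G^{-1}-I\|\le1/9$, and

$$
v_{k+1}-v_k=\xi_kt_kG^{-1}(e+e')=\xi_kt_k(e+e''),\qquad \|e''\|\le\tfrac18+\tfrac19\cdot\tfrac98=\tfrac14 .
$$

Consequently $b(v_{k+1})\ge\frac34\xi_kt_k=3t_{k+1}$ and $\|v_{k+1}-v_k\|\le\frac54\xi_kt_k\le t_k/2$. These are properties 1 and 2, and the construction is complete.

By (6.2), the functions $g_k$ converge uniformly, with their derivatives up to order three, to a function $g$. Its minimizer is $v^*=\lim v_k$, and $\|v^*-v_0\|\le t_0$. By property 3, the method applied to $g$ generates the points $u_k$. By (6.1), $\|u_k-v^*\|\ge t_k$.

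It remains to bound $\ell_k=\ln(1/t_k)$. For $k\ge q-1$ and a suitable constant $A$,

$$
\ell_{k+1}\le\ell_k+\ell_{k-q+1}+A(k+1).
$$

So $\ell_k'=\ell_k+A(k+q+1)$ satisfies $\ell'_{k+1}\le\ell'_k+\ell'_{k-q+1}$. Since $\tau_{q-1}^{\,q}=\tau_{q-1}^{\,q-1}+1$, induction gives $\ell_k\le\ell_k'\le K\tau_{q-1}^{\,k}$. □

**Theorem 6.1.** *Let a deterministic first-order method for (1.1) be given, with evaluation points $p^0,p^1,\dots$. Let $q\ge2$ be one of the following:*

*(a) $q=n-b$, where $b$ is an integer with $0\le b\le m$;*

*(b) $q=n+m$.*

*Then there is a problem (1.1), with $f\in C^3$ and $F$ affine, that has a unique S-stationary point $p^*$, satisfies condition (a) of Proposition 5.1 there, and for which*

$$
\|p^k-p^*\|\ge\exp(-K\tau_{q-1}^{\,k})\qquad\text{for some }K\text{ and all }k . \tag{6.3}
$$

*In case (a), MPCC-LICQ holds at every feasible point and $|\beta(p^*)|=b$.*

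*Proof.* (a) Take

$$
F_i=x_{q+i}\ \ (i\le b),\qquad F_i=y_i-1\ \ (i>b),\qquad
f=g(x_1,\dots,x_q)+\sum_{i\le b}(x_{q+i}+y_i).
$$

An evaluation of $(f,\nabla f)$ amounts to one evaluation of $(g,\nabla g)$. So the method induces a method on $R^q$, and we let $g$ be given by Lemma 6.1.

At a feasible point, $y_i=1$ for $i>b$, and the active gradients are distinct coordinate vectors. Hence MPCC-LICQ holds. Equation (2.1) forces $\nabla g=0$ and $\eta_i=\pi_i=1$ for $i\le b$. The latter forces $x_{q+i}=y_i=0$. Thus $p^*$ is unique and $|\beta(p^*)|=b$. The second-order condition reduces to $\nabla^2g(v^*)\succ0$, and (6.3) follows from the lemma.

(b) Take $F\equiv0$ and $f=g$. Choose $v_0\ne p^0$ with all its $y$-components at least $2$. The S-stationary points are the KKT points of the strictly convex problem $\min\{g(p):y\ge0\}$. The only one is $p^*=v^*$, and the lemma again gives the remaining claims. □

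**Remark 6.1.** A method may report points other than those at which it evaluates. Let it also evaluate at the point reported after $1,2,4,\dots$ evaluations. This adds $O(\ln k)$ evaluations to the first $k$. Applying Theorem 6.1 to the modified method shows that the reported points also have R-order at most $\tau_{q-1}$.

For $b=0$, the problems in Theorem 6.1(a) are nondegenerate and satisfy the rank and second-order conditions of [6]. So for $n\ge2$, the best R-order per gradient evaluation that can be guaranteed under those conditions and Assumption 3.1 lies between $\tau_n$ and $\tau_{n-1}$.

More generally, by (5.5) the secant phase reaches accuracy $\epsilon$ within

$$
\frac{\ln\ln(1/\epsilon)}{\ln\tau_q}+O(1)
$$

gradient evaluations. By (6.3), every deterministic first-order method needs at least $\ln\ln(1/\epsilon)/\ln\tau_{q-1}-O(1)$ evaluations on some problem of the same class. By (2.3), the leading terms differ by a factor of at most $q/(q-1)$. We do not determine the exact optimal order in $[\tau_q,\tau_{q-1}]$, and we claim no lower bound for data smoother than $C^3$.

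## References

[1] M. Bierlaire, F. Crittin and M. Thémans, *A multi-iterate method to solve systems of nonlinear equations*, European Journal of Operational Research, 183(2007), pp. 20-41.

[2] E.G. Birgin and J.M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[3] R.P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM Journal on Numerical Analysis, 10(1973), pp. 327-344.

[4] O. Burdakov, *On superlinear convergence of some stable variants of the secant method*, Zeitschrift für Angewandte Mathematik und Mechanik, 66(1986), pp. 615-622.

[5] V. Dani, T.P. Hayes and S.M. Kakade, *Stochastic linear optimization under bandit feedback*, in: Proceedings of the 21st Conference on Learning Theory, 2008.

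[6] F. Duan and L. Fan, *Superlinear convergence of a smooth approximation method for mathematical programs with nonlinear complementarity constraints*, Numerical Mathematics: Theory, Methods and Applications, 3(2010), pp. 367-386.

[7] F. Facchinei, A. Fischer and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Mathematical Programming, 146(2014), pp. 1-36.

[8] D. Fernández, *A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems*, Mathematical Programming, 137(2013), pp. 199-223.

[9] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM Journal on Optimization, 17(2006), pp. 259-286.

[10] W.B. Gragg and G.W. Stewart, *A stable variant of the secant method for solving nonlinear equations*, SIAM Journal on Numerical Analysis, 13(1976), pp. 889-903.

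[11] L. Guo, G.-H. Lin and J.J. Ye, *Solving mathematical programs with equilibrium constraints*, Journal of Optimization Theory and Applications, 166(2015), pp. 234-256.

[12] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49(1952), pp. 263-265.

[13] A.F. Izmailov and M.V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 19(2008), pp. 1003-1027.

[14] H. Jiang and D. Ralph, *Extension of quasi-Newton methods to mathematical programs with complementarity constraints*, Computational Optimization and Applications, 25(2003), pp. 123-150.

[15] Q. Jin and H. Yu, *Global complexity of quasi-Newton method for linear equality constrained problem*, arXiv:2612.40203.

[16] M.Á. Martínez and D. Fernández, *On the local and superlinear convergence of a secant modified linear-programming-Newton method*, Journal of Optimization Theory and Applications, 180(2019), pp. 993-1010.

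[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

[19] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[20] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, version of September 2024.

[21] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25(2000), pp. 1-22.

[22] S. Scholtes and M. Stöhr, *Exact penalization of mathematical programs with equilibrium constraints*, SIAM Journal on Control and Optimization, 37(1999), pp. 617-652.

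[23] S.W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.

[24] *Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence*, arXiv:2612.45875.
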